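\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ng}{N_{\mathrm{grid}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{A Cubic Threshold for Sample Reuse in Finite-Rank Monte Carlo--Type Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Monte Carlo-type Neural Operator (MCNO) of Choutri, Chauhan, Mazhar and Jabari draws $N$ grid points once and uses them in every layer. Its error bound, of order $N^{-1/2}$ up to a logarithm and a grid term, treats the latent features as independent of those points. We determine how far this rate extends in depth on a sufficiently fine grid. Our networks have sample-independent parameters, kernels of rank $k$ and bounded Lipschitz integrands. They are stable in the sense that an error in one integral has a bounded effect, fading over $\tau$ layers, when the later integrals are exact. If $N$ exceeds a constant multiple of $k\tau^3$, the Monte Carlo rate holds at every depth. If $k\tau\le N\le ck\tau^3$, we construct a stable ReLU network, with bounded weights and width polynomial in $k\tau$, that amplifies its own sampling error. For rank one, $1$-Lipschitz integrands and dimension $d\ge3$, the worst quadrature error jumps at this threshold from $O(N^{-1/2})$ to $N^{-1/3-1/(3d)}$, up to a logarithm. For rank one, unrestricted $\tau$ and Lipschitz constant $N^{1/d}$, the least depth at which the features can have an error of order one is $\Theta(N^{1/3}\log N)$. With a new sample in each layer, that depth is $\Omega(N^{1/2})$.
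\end{abstract}

\section{Introduction}

Neural operators approximate maps between function spaces, typically the solution maps of partial differential equations. Many of them alternate pointwise maps with integral operators, so their accuracy depends on how the integrals are discretized. The Fourier Neural Operator (FNO)~\cite{fno} uses a regular grid, and the Graph Neural Operator~\cite{gno} averages over sampled neighbors.

The Monte Carlo-type Neural Operator (MCNO) of Choutri et al.~\cite{mcno} makes a particularly economical choice: $N$ points are drawn once from a grid of size $\Ng$, and no further sampling takes place. For bounded Lipschitz integrands in dimension $d$, the bound stated in~\cite{mcno} for one integral has order
\begin{equation}\label{eq:source}
\Ng^{-1/d}+\sqrt{\log(\Ng)/N}.
\end{equation}
Its proof treats the latent function as fixed. After the first layer, however, that function has been computed from the same points that are now used to integrate it.

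Errors of whole networks have been bounded for FNOs~\cite{lanthaler}, for networks on random graphs~\cite{keriven,cordonnier} and, recently, for networks acting on measures~\cite{baptista}. These analyses propagate errors one layer at a time, with constants that depend on the depth. They leave open whether stability of the continuum network alone protects a deep network that reuses its sample.

A related subject is adaptive data analysis~\cite{dwork}. The boosting attack of Blum and Hardt~\cite{blum} takes the signs of $m$ empirical averages and forms a query with error $\sqrt{m/N}$. Taking signs magnifies tiny numbers to unit size, which a stable network cannot do. Closest to our setting, Zrnic and Hardt~\cite{zrnic} study analysts with a contractive, discretized state and arbitrary query maps. For $k$ queries per round and memory $\tau$, they bound the error by $\widetilde O(\sqrt{k\tau/N})$.

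In this work, we show that for Lipschitz networks the factor $\sqrt{k\tau}$ appears at a threshold. It is absent when $N\gtrsim k\tau^3$. It can occur in full when $k\tau\le N\lesssim k\tau^3$, provided the integrands may have spatial Lipschitz constant $(k\tau)^{1/d}$. Our example passes a description of the sample from layer to layer through its own quadrature errors, protected by an error-correcting code. It builds on the boosting attack and on Spielman's codes~\cite{spielman}. Codes were used to produce overfitting by Feldman~\cite{feldman}, and Amir, Koren and Livni~\cite{amir} separated fresh from reused data in gradient methods. Our upper bound uses localization around a population iteration, as in~\cite{ho}. To our knowledge, the cubic threshold and the construction that attains it are new.

\smallskip
\textbf{Contributions.} For rank-$k$ networks that satisfy Assumption~\ref{ass} and have sample-independent parameters:
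\begin{itemize}
\item We construct a ReLU network that amplifies its sampling error when $k\tau\le N\le ck\tau^3$ and $\Ng\ge N$.
\item We prove that the Monte Carlo rate holds at every depth when $N\ge Ck\tau^3$.
\item For $1$-Lipschitz integrands, $d\ge3$ and fine grids, we show that the example is the worst case up to one logarithm.
\item For Lipschitz constant $N^{1/d}$, $k\le cN$ and fine grids, we show that errors of order one first become possible at depth $\Theta((N/k)^{1/3}\log N)$.
\end{itemize}

Section~\ref{sec:model} describes the networks. Section~\ref{sec:main} presents the example and the two theorems. Section~\ref{sec:compare} compares sampling strategies, and Section~\ref{sec:end} discusses limitations. The theorems are proved in the appendix.

\section{Finite-Rank Neural Operators}\label{sec:model}

Let $D=[0,1]^d$. We write $|\cdot|$ for the maximum norm of a vector or array, also used as the distance on $D$, and $\|g\|=\sup_{x\in D}|g(x)|$. The norm of a weight matrix is its largest absolute row sum.

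\subsection{Iterative Update Framework}
Fix an input function $a$ and its lifting $v_0=P(a):D\to\R^{d_v}$. The \emph{exact network} is
\[
v_{t+1}(x)=\sigma\Big(W_tv_t(x)+b_t+\int_D\kappa_t(x,y)v_t(y)\,dy\Big).
\]
This is the update used in~\cite{mcno} with a bias $b_t$, which could be supplied by one constant channel. All parameters are chosen before the sample is drawn.

\subsection{Kernel Integral Operator}
The network has \emph{rank $k$} if
\[
\kappa_t(x,y)=U_t(x)\phi_t(y),\qquad \phi_t(y)\in\R^{k\times d_v}.
\]
Each layer then needs $k$ scalar integrals. Kernels with finitely many Fourier modes have this form. So do kernels that are independent of $x$, with $k\le d_v$. Their Monte Carlo averages attach one matrix to each sampled point, as in~\cite{mcno}.

\subsection{Errors in the Integrals}
Given errors $r=(r_0,r_1,\dots)$ with $r_t\in\R^k$, set $v_0[r]=v_0$ and
\begin{align*}
f_t[r](y)&=\phi_t(y)\,v_t[r](y),\\
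v_{t+1}[r]&=\sigma\Big(W_tv_t[r]+b_t+U_t\Big(\int_Df_t[r]+r_t\Big)\Big).
\end{align*}
Both $v_t[r]$ and $f_t[r]$ depend only on $r_0,\dots,r_{t-1}$, and $v_t[0]=v_t$. Any quadrature rule produces a trajectory of this form.

\section{Sample Reuse in the MC-type Architecture}\label{sec:main}

\subsection{Monte Carlo Approximation with One Sample}
The grid consists of the centers of $\Ng$ congruent cubes that partition $D$. Let $y_1,\dots,y_N$ be independent uniform grid points, where $N\ge\max(2,k)$. The \emph{sampled network} is $\hat v_t=v_t[\hat r]$, with
\[
\hat r_t=\frac1N\sum_{i=1}^Nf_t[\hat r](y_i)-\int_Df_t[\hat r](y)\,dy .
\]
Thus $\hat r_t$ is the quadrature error on the features that layer $t$ actually receives. We evaluate the layer at every $x$ and omit the interpolation step of~\cite{mcno}. In our example the features are constant in $x$, so interpolation would change nothing.

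\subsection{Stability of the Exact Network}
\begin{assumption}\label{ass}
There are $L\ge1$, $S\ge1$ and a memory $\tau\in[1,\infty]$ such that, for all $t$, $r$ and $r'$:
\begin{enumerate}
\item Boundedness: $\|f_t[r]\|\le1$.
\item Lipschitz continuity: $f_t[r]$ is $L$-Lipschitz on $D$.
\item Stability: $\|f_t[r]-f_t[r']\|$ and $\|v_t[r]-v_t[r']\|$ are at most
\[
S\sum_{s<t}e^{-(t-1-s)/\tau}\,|r_s-r_s'| .
\]
\end{enumerate}
\end{assumption}
The first two conditions correspond to those of~\cite{mcno}. The third converts quadrature errors into feature errors:
\begin{equation}\label{eq:convert}
\E\|v_t[r]-v_t\|\le2S\min(t,\tau)\max_{s<t}\E|r_s|
\end{equation}
for any random $r$ and $t\ge1$. Define
\[
\beta=L\Ng^{-1/d},\qquad \eta=\beta+\sqrt{\log(2k)/N}.
\]
The grid average of an integrand is within $\beta$ of its integral. Suppose that every layer draws a new sample. Conditioning on the earlier layers and applying Hoeffding's maximal inequality gives
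\begin{equation}\label{eq:fresh}
\E|r_t|\le2\eta\qquad\text{for all }t\text{ and }\tau .
\end{equation}
The question is when a single sample achieves the same order.

\subsection{A Network That Amplifies Its Sampling Error}
We outline the construction for $k=1$. Take $m\asymp\tau$ bounded, mean-zero functions $\psi_j$ with disjoint supports. Let $\xi_j$ be their sample averages and $p_j$ the signs of these averages. The function $\sum_jp_j\psi_j$ has integral zero, but its sample average has order $\sqrt{m/N}$.

Suppose that the features hold $q=Ap$ for a small amplitude $A$. Algorithm~\ref{alg} sends a codeword $\Enc(p)\in\{\pm1\}^n$, with $n\asymp\tau$, through the quadrature errors of $n$ layers.

\begin{algorithm}[h]
\caption{One block of the example (outline, $k=1$)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $q=Ap$, where $p\in\{\pm1\}^m$
\FOR{$s=1,\dots,n$}
\STATE $z_s\leftarrow$ average of $A\Enc(p)_s\sum_jp_j\psi_j(y)$
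\ENDFOR
\STATE Erase $q$ and the codeword
\STATE \textbf{Output:} a new $q$, decoded from $z$ by a map that is $1$-Lipschitz from $\ell^1$ to $\ell^\infty$
\end{algorithmic}
\end{algorithm}

With exact integrals $z=0$, so the block forgets its input. With the reused sample, $z$ is the codeword at amplitude $A\sqrt{m/N}$. Distinct codewords differ in a fixed fraction of their positions. A Lipschitz decoder can therefore return every bit of $p$ at an amplitude of order
\[
n\cdot A\sqrt{m/N}\asymp A\sqrt{\tau^3/N}.
\]
Once $\tau^3/N$ is a large constant, each block doubles the amplitude.

\subsection{Bounding the Error from Below and Above}

\begin{theorem}\label{thm:lower}
There are $K,c>0$, depending only on $d$, with the following property. Let $L\ge1$, $\Ng\ge N$ and
\[
K(N/k)^{1/3}\le\tau\le N/k,
\]
and put $\alpha=\min\{1,L(k\tau)^{-1/d}\}$. There is a ReLU network of rank $k$, with constant lifting and kernels independent of $x$, such that:
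\begin{enumerate}
\item[(a)] Assumption~\ref{ass} holds with $S=1$, and any $\lfloor\tau\rfloor$ consecutive exact layers compose to a constant map.
\item[(b)] The width satisfies $d_v\le K(k\tau)^2\log\tau$, and $W_t$, $b_t$, $U_t$, $\phi_t(y)$ have norm at most $4$.
\item[(c)] There is an infinite deterministic set $\mathcal T$ of layers, with $\min\mathcal T\le K\tau\log N$, such that with probability at least $1-2/N$, for all $t\in\mathcal T$,
\[
|\hat r_t|\ge c\alpha\sqrt{k\tau/N},\qquad\|\hat v_t-v_t\|\ge c\alpha .
\]
\end{enumerate}
\end{theorem}

For every sample, the products $\kappa_t(x,y)\hat v_t(y)$ in this network are bounded by one, constant in $x$ and $L$-Lipschitz in $y$. They therefore meet the regularity conditions of~\cite{mcno}. The next theorem shows that the threshold cannot be lowered by more than a constant factor, whatever the width or activation.

\begin{theorem}\label{thm:upper}
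Let a network of rank $k$ satisfy Assumption~\ref{ass}. There is $K$, depending only on $S$, such that for every $t$:
\begin{enumerate}
\item[(a)] If $N\ge Kk\tau^3$, then $\E|\hat r_t|\le K\eta$.
\item[(b)] For any $\tau\le\infty$,
\[
\E|\hat r_t|\le K\eta\exp\big(Kt\,(k/N)^{1/3}\big).
\]
\item[(c)] If $d\ge3$, $L=1$ and $\tau<\infty$, then
\[
\E|\hat r_t|\le\beta+K'\,\frac{(k\tau)^{1/2-1/d}\log(2k\tau)}{\sqrt N},
\]
where $K'$ depends only on $S$ and $d$.
\end{enumerate}
\end{theorem}

For $L=1$ and $d\ge3$, part (c) matches Theorem~\ref{thm:lower} up to the logarithm and the grid term. The cubic condition $N\gtrsim k\tau^3$ is thus the right one for a guarantee that is uniform in depth.

\section{Results and Comparisons}\label{sec:compare}

In this section $S=1$, $N$ is large, and the grid satisfies $\Ng\ge N$ and $\beta\le N^{-1/2}$. Constants depend only on $d$.

\subsection{The Jump at the Threshold}
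Table~\ref{tab} lists the consequences of the two theorems, \eqref{eq:convert} and \eqref{eq:fresh} for $k=1$. Multiplying the memory by a constant multiplies the worst error by a power of $N$. If $\Ng$ is polynomial in $N$, the third row exceeds \eqref{eq:source} by a power of $N$. Hence \eqref{eq:source} does not extend to the features of a deep sampled network, even if the exact network has finite memory.

\begin{table}[h]
\centering
\caption{Worst expected errors over networks and depths, for $k=1$. Here $c$ is a small constant and $K$ a large one.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{2.5pt}
\scriptsize
\begin{tabular}{|l|l|l|l|l|}
\hline
\textbf{Sample}&$\tau$&\textbf{Regularity}&\textbf{Quadrature}&\textbf{Features}\\\hline
Fresh&$KN^{1/3}$&any $L$&$O(N^{-1/2})$&$O(N^{-1/6})$\\\hline
Reused&$cN^{1/3}$&any $L$&$O(N^{-1/2})$&$O(N^{-1/6})$\\\hline
Reused&$KN^{1/3}$&$L=1$, $d\ge3$&$\Omega(N^{-\frac13-\frac1{3d}})$&$\Omega(N^{-\frac1{3d}})$\\\hline
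Reused&$KN^{1/3}$&$L=\tau^{1/d}$&$\Omega(N^{-1/3})$&$\Omega(1)$\\\hline
\end{tabular}
\end{table}

\subsection{Critical Depth}
When $\tau=\infty$, the effect of an error stays bounded but need not fade. Depth then takes the place of memory.

\begin{corollary}\label{cor:depth}
There are $c,c_0>0$ such that the following holds for $k\le cN$ and $L\ge N^{1/d}$. Among rank-$k$ networks satisfying Assumption~\ref{ass} with $\tau=\infty$, the least depth at which the expected feature error can reach $c_0$ is
\[
\Theta\big((N/k)^{1/3}\log N\big).
\]
With a new sample in each layer, it is $\Omega(\sqrt{N/\log(2k)})$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\tau=K(N/k)^{1/3}$, which is at most $N/k$ for small $c$. Then $\alpha=1$, and the network also satisfies the assumption with $\tau=\infty$. This gives $c_0$ and the upper bound on the depth.

For $t\le c'(N/k)^{1/3}\log N$, Theorem~\ref{thm:upper}(b) and \eqref{eq:convert} bound the expected feature error by $CN^{Kc'-1/6}\log N$. This tends to zero if $c'$ is small. The last claim follows from \eqref{eq:convert} and \eqref{eq:fresh}.
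\end{proof}

If $k$ is a small constant multiple of $N$, the example has $\tau=O(1)$. Every composition of its consecutive exact layers is then $O(1)$-Lipschitz in the supremum norm. Its sampled version nevertheless has an error of order one at depth $O(\log N)$.

\subsection{Occasional Resampling}
\begin{corollary}
Let a rank-$k$ network satisfy Assumption~\ref{ass} with any $\tau$. If the sample is redrawn every $\lceil(N/k)^{1/3}\rceil$ layers, the expected quadrature error is $O(\eta)$ at every depth.
\end{corollary}
\begin{proof}
Condition on everything before the latest redraw. The remaining layers, started from the current features, satisfy Assumption~\ref{ass}. Apply Theorem~\ref{thm:upper}(b) with $t\le(N/k)^{1/3}$.
\end{proof}

\section{Conclusion}\label{sec:end}

For stable networks of rank $k$ and memory $\tau$, one sample retains the Monte Carlo rate at all depths once $N$ is a large multiple of $k\tau^3$. No smaller order of sample size gives this guarantee in general. Occasional resampling restores the rate for any memory.

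These are worst-case results. The example is designed for given $N$ and grid, and it does not show that trained networks, such as the four-layer models of~\cite{mcno}, behave in this way. For $d\le2$ it exceeds the Monte Carlo rate only if $L$ grows. Our stability condition concerns errors in the $k$ integrals; arbitrary perturbations of the features may grow before they are erased. It remains open to find the threshold at bounded width, and to extend the upper bound to kernels of infinite rank or to parameters trained on the sample.

\appendix

\subsection{Standard Results}
Let $\Delta g$ be the sample average of $g$ minus its grid average. Let $\mathcal N(\mathcal F,\delta)$ be the covering number of $\mathcal F$ in the supremum norm.

\emph{Dudley's bound}~\cite{vw}. If the scalar functions in $\mathcal F$ are bounded by $B$, then
\begin{equation}\label{eq:dudley}
\E\sup_{g\in\mathcal F}|\Delta g|\le\frac C{\sqrt N}\int_0^B\!\sqrt{1+\log\mathcal N(\mathcal F,\delta)}\,d\delta .
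\end{equation}

\emph{Lipschitz entropy}~\cite{vw}. The $1$-Lipschitz functions $D\to[-1,1]$ satisfy $\log\mathcal N\le C_d\delta^{-d}$ for $0<\delta\le1$.

\emph{Bounded differences}~\cite{blm}. If changing one sample point changes $Z$ by at most $2B/N$, then for either sign and $u>0$,
\begin{equation}\label{eq:mcd}
\mathbb P\big(\pm(Z-\E Z)\ge u\big)\le e^{-Nu^2/(2B^2)} .
\end{equation}

\emph{Spielman's codes}~\cite{spielman}. There are absolute constants $\gamma\in(0,1)$ and $C$ as follows. For every $m_0\ge2$ there are $n\in[m_0,Cm_0]$ and maps
\[
\Enc:\{\pm1\}^{m_0}\to\{\pm1\}^n,\quad\Dec:\{\pm1\}^n\to\{\pm1\}^{m_0}
\]
such that $\Dec(w)=p$ whenever $w$ and $\Enc(p)$ differ in at most $\gamma n$ places. Both maps have Boolean circuits of fan-in two, depth $O(\log n)$ and size $O(n\log n)$. Message lengths between those of~\cite{spielman} are obtained by padding.

\subsection{Proof of Theorem~\ref{thm:lower}}
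\begin{proof}
Constants $c,C$ may change from line to line. They depend only on $d$, and $K$ is chosen last.

\smallskip\noindent\textbf{Parameters:}
Let $m_0=\lfloor c_1\tau\rfloor$ and $m=km_0$. Take the code above and put $R=\gamma n/2$. The network will consist of blocks of equal length $n+O(\log n)$. Choose $c_1\le16^{-d}$ so small that three blocks contain at most $\lfloor\tau\rfloor$ layers.

The hypothesis implies $N/k\ge K^{3/2}$ and $\tau\ge K$. For large $K$ we therefore have
\[
m_0\ge\max(2,c_1\tau/2),\qquad R\ge1,\qquad m\le16^{-d}N .
\]
We identify $j\in\{1,\dots,m\}$ with a position in a $k\times m_0$ array.

\smallskip\noindent\textbf{Test functions:}
Fix a Lipschitz function $\psi:D\to[-1,1]$ that vanishes on $\partial D$, equals one on $[1/8,3/8]^d$, and changes sign under reflection of the first coordinate about $1/2$. Divide $D$ into $J^d$ cubes, where $J=\lceil m^{1/d}\rceil$. Let $\psi_1,\dots,\psi_m$ be rescaled copies of $\psi$ on distinct cubes, extended by zero. They have integral zero.

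If $|u|\le A$, then $\sum_ju_j\psi_j$ is bounded by $A$ and is $CA(k\tau)^{1/d}$-Lipschitz. Fix $A=c\alpha$ so that these two bounds are at most $1$ and $L$.

\smallskip\noindent\textbf{A likely event:}
Put $\xi_j=N^{-1}\sum_i\psi_j(y_i)$. Each of the sets $\{\psi_j=1\}$ and $\{\psi_j=-1\}$ contains a cube of side $1/(4J)$. Since $\Ng^{1/d}\ge8J$, each has grid probability at least $(8J)^{-d}\ge16^{-d}/m$. The variance $V_j$ of $\psi_j(y_1)$ is thus at least $2\cdot16^{-d}/m$, and $NV_j\ge2$.

The variable $X=N(\xi_j-\E\xi_j)$ has $\E X^2=NV_j$ and
\[
\E X^4\le3(NV_j)^2+4NV_j\le5(NV_j)^2 .
\]
H\"older's inequality gives $\E|X|\ge\sqrt{NV_j/5}$. Also $\E|X|\le2N\E|\xi_j|$, so $\E\|\xi\|_1\ge c\sqrt{m/N}$. One sample point changes $\|\xi\|_1$ by at most $2/N$. By \eqref{eq:mcd},
\begin{equation}\label{eq:ev1}
\|\xi\|_1\ge c\sqrt{m/N}
\end{equation}
fails with probability at most $e^{-cm}$. This is at most $1/N$ for large $K$, because $m\ge cKN^{1/3}$.

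For fixed $\xi$ and uniform $\theta\in[0,N^{-2}]$, the condition
\begin{equation}\label{eq:ev2}
\min_j|\xi_j-\theta|\ge N^{-4}/2
\end{equation}
fails with probability at most $mN^{-2}\le1/N$. By Fubini's theorem we can fix a deterministic $\theta$ for which it fails with probability at most $1/N$ over the sample.

Let $\Omega$ be the event that \eqref{eq:ev1} and \eqref{eq:ev2} hold. On $\Omega$ define $p_j^*=\operatorname{sign}(\xi_j-\theta)$. Then $p_j^*\xi_j\ge|\xi_j|-2\theta$, so for large $K$,
\begin{equation}\label{eq:gain}
\Gamma:=\sum_jp_j^*\xi_j\ge c\sqrt{k\tau/N}\ge16/R .
\end{equation}
The last step uses $R\ge c\tau$ and $k\tau^3\ge K^3N$.

\smallskip\noindent\textbf{Circuits:}
A \emph{circuit} is a sequence of steps. Each node of a step is a constant in $[-1,1]$ or one of
\[
\max(u,u'),\quad\min(u,u'),\quad\omega u+\omega'u'\quad(|\omega|+|\omega'|\le2),
\]
where $u,u'$ are nodes of the preceding step. We write $u_\pm=\max(\pm u,0)$ and $\clip_\rho(u)=\max(-\rho,\min(u,\rho))$, applied entrywise. We use three facts.

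(i) One step is realized by two ReLU layers with weights and biases of norm at most $4$. Store each node as the pair $(u_+,u_-)$. The first layer copies these pairs and computes the required values $(u-u')_+$. The second forms the new pairs, using $\max(u,u')=u'+(u-u')_+$ and $\min(u,u')=u-(u-u')_+$.

(ii) If a circuit computes $F$ and $0<\rho\le1$, multiplying its constants by $\rho$ gives a circuit for $w\mapsto\rho F(w/\rho)$.

(iii) Suppose that a circuit of depth $T$ computes a map that is $1$-Lipschitz into the maximum norm, from a norm that dominates the maximum norm. Then the same map has a circuit of depth $2T+1$ in which every node is $1$-Lipschitz. Indeed, each step is $2$-Lipschitz in the maximum norm. It suffices to multiply the inputs and constants by $2^{-T}$, run the circuit, and double its outputs $T$ times.

Extend $\Enc$ and $\Dec$ to real inputs by reading AND, OR and NOT as minimum, maximum and negation. Constant Boolean gates are first replaced by $u\vee\neg u$ or its negation. The extensions are positively homogeneous, vanish at zero, and are $1$-Lipschitz in the maximum norm. The same holds for
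\[
u\odot u'=\max\{\min(u,u'),\min(-u,-u')\},
\]
which equals $uu'$ on $\{\pm1\}^2$. For $q\in\R^{k\times m_0}$ with rows $q^{(\ell)}$, define
\[
\Psi(q)_{\ell sj}=q_j\odot\Enc(q^{(\ell)})_s\qquad(\ell\le k,\ s\le n,\ j\le m).
\]
Then $\Psi$ is $1$-Lipschitz and $|\Psi(q)|\le|q|$. For a sign array $p$ and $\rho>0$,
\begin{equation}\label{eq:psi}
\Psi(\rho p)_{\ell sj}=\rho\,p_j\Enc(p^{(\ell)})_s .
\end{equation}

\smallskip\noindent\textbf{A Lipschitz decoder:}
For $w\in\R^n$ set
\[
G(w)=\sum_{p\in\{\pm1\}^{m_0}}\big(R-\|w-\Enc(p)\|_1\big)_+\,p .
\]
Distinct codewords differ in more than $\gamma n$ places, so their $\ell^1$ distance exceeds $4R$. The open $\ell^1$ balls of radius $R$ around them are disjoint, and
\begin{equation}\label{eq:G}
|G|\le R,\qquad G(0)=0,\qquad G(\Enc(p))=Rp .
\end{equation}

Moreover, $|G(w)-G(w')|\le\|w-w'\|_1$. This is immediate if at most one summand is active at $w$ and $w'$. Otherwise the two points lie in different balls, at distances $\delta,\delta'$ from the centers, and
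\[
|G(w)-G(w')|\le2R-\delta-\delta'\le\|w-w'\|_1 .
\]

Although the sum has exponentially many terms, $G$ has a small circuit. For $i=0,\dots,n$ compute
\begin{align*}
\mu_i&=\min_s\big|w_s-\tfrac i{2n}\big|,\\
p^i&=\Dec\big(\clip_1\big(8n(w-\tfrac i{2n})\big)\big),\\
g_i&=\min\big\{R(8n\mu_i-1)_+,\ (R-\|w-\Enc(p^i)\|_1)_+\big\}.
\end{align*}
We claim that, entrywise,
\begin{equation}\label{eq:circuit}
G(w)=\max_i\min\{g_i,Rp^i_+\}-\max_i\min\{g_i,Rp^i_-\}.
\end{equation}
If $g_i>0$, then $\mu_i>1/(8n)$. The argument of $\Dec$ is then a sign vector, hence so is $p^i$, and $w$ lies in the ball around $\Enc(p^i)$. Both sides of \eqref{eq:circuit} therefore vanish outside the balls.

Now let $\|w-\Enc(p)\|_1=\delta<R$. Every $i$ with $g_i>0$ has $p^i=p$ and $g_i\le R-\delta$. The $n+1$ open intervals of radius $1/(4n)$ around the points $i/(2n)$ are disjoint, so some $i$ has $\mu_i\ge1/(4n)$. For this $i$, each position where $\operatorname{sign}(w_s-i/(2n))\ne\Enc(p)_s$ contributes at least $1/2$ to $\delta$. There are at most $2R=\gamma n$ such positions. Hence $p^i=p$ and $g_i=R-\delta$, which proves \eqref{eq:circuit}.

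Sums and extrema of $O(n)$ numbers take $O(\log n)$ steps, as does multiplication by a fixed number of size $O(n^2)$. Thus $G$ has a circuit of depth $O(\log n)$ and width $O(n^2\log n)$.

\smallskip\noindent\textbf{The network:}
For $b\ge1$ put
\[
A_b=\min\{2^{b-5}N^{-4}A,\,A\},\qquad\rho_b=A_{b+1}/R\le1 .
\]
Block $b=0,1,\dots$ starts with an array $Y^b=(Y^b_{\ell sj})$ stored in the features. The lifting supplies $Y^0$, with $Y^0_{\ell sj}=A$ if $s\le m_0$ and $j=(\ell,s)$, and all other entries zero.

The first $n$ layers of a block are \emph{reading layers}. The $s$th one has the integrand
\[
f(y)_\ell=\sum_jY^b_{\ell sj}\psi_j(y),\qquad\ell=1,\dots,k .
\]
It copies $Y^b$ and the earlier readings of the block. It also writes the positive and negative parts of $z_s\in\R^k$, defined as one eighth of the computed integral. Here $\phi_t(y)$ has norm at most $2$, and $U_t$ is constant with norm $1/8$.

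The other layers of the block have $U_t=0$ and $\phi_t=0$. They erase $Y^b$ and compute $Y^{b+1}=\Psi(q)$ from $z\in\R^{k\times n}$ alone, where
\begin{align*}
q_{(\ell,s)}&=\clip_{A_1}(z_{\ell s}-A\theta/8)&&(b=0),\\
q^{(\ell)}&=\rho_b\,G\big(\clip_{\rho_b}(z^{(\ell)})/\rho_b\big)&&(b\ge1).
\end{align*}
In both cases $|Y^{b+1}|\le A_{b+1}$, and $z\mapsto Y^{b+1}$ is $1$-Lipschitz for the norm $\sum_s|z_s|$.

By (ii), this map has a circuit of depth $O(\log n)$ and width $O(kn^2\log n+knm)$. We normalize it by (iii) and realize it by (i). Copying steps equalize the block lengths, and unused channels are set to zero. This proves (b).

\smallskip\noindent\textbf{Stability:}
For any errors $r$, all features are constant in $x$ and $|Y^b|\le A$. The choice of $A$ gives the first two parts of Assumption~\ref{ass}.

Every integrand has integral zero, so the reading made in layer $t$ is exactly $r_t/8$. Each feature and integrand therefore depends only on the errors of the current and preceding blocks. By (i) and (iii), it changes by at most $\frac14\sum_s|r_s-r_s'|$, summed over the earlier layers of these blocks. Those layers are at most $\tau$ steps old, and $1/4<1/e$. This proves stability with $S=1$.

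Any $\lfloor\tau\rfloor$ consecutive layers contain two complete consecutive blocks. Start the exact layers from arbitrary features. The first of these blocks returns features that are constant in $x$, because they depend only on its readings. In the second block all readings are zero, so its output does not depend on the starting features. This proves (a).

\smallskip\noindent\textbf{Growth on the reused sample:}
We show that $Y^b=\Psi(A_bp^*)$ on $\Omega$ for all $b\ge1$. In block $0$ we have $z_{\ell s}=A\xi_{(\ell,s)}/8$ for $s\le m_0$. Since $A_1=AN^{-4}/16$, condition \eqref{eq:ev2} gives $q=A_1p^*$.

If the claim holds for $b$, then \eqref{eq:psi} shows that the readings of block $b$ are
\[
z_{\ell s}=\tfrac18A_b\Gamma\,\Enc\big((p^*)^{(\ell)}\big)_s .
\]
By \eqref{eq:gain}, their magnitude is at least $2A_b/R\ge\rho_b$. Clipping gives exactly $\rho_b$ times the codeword. By \eqref{eq:G}, $q=\rho_bRp^*=A_{b+1}p^*$, which completes the induction.

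In the exact network all readings vanish, so $Y^b=0$ for $b\ge2$. Let $\mathcal T$ consist of the reading layers of the blocks $b\ge5+4\log_2N$, for which $A_b=A$. Then $\min\mathcal T\le K\tau\log N$. On $\Omega$, every $t\in\mathcal T$ has
\[
|\hat r_t|=A\Gamma,\qquad\|\hat v_t-v_t\|\ge A .
\]
Together with \eqref{eq:gain} and $\mathbb P(\Omega)\ge1-2/N$, this proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Constants now depend on $S$, and in part (c) also on $d$. Put
\[
\eps=(k/N)^{1/3}\le1,\qquad\lambda=e^{\eps-1/\tau},
\]
and $M_t(r)=\sum_{s<t}\lambda^{t-1-s}|r_s|$.

\smallskip\noindent\textbf{A localized deviation bound:}
We show that for each $t$ there is an event $\Omega_t$, of probability at least $1-N^{-4}$, on which
\begin{equation}\label{eq:local}
|\Delta(f_t[r]-f_t[0])|\le K_0\eps\big(M_t(r)+1/N\big)\quad\text{for all }r .
\end{equation}

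For $B>0$, let $\mathcal F_B$ consist of the coordinates of $f_t[r]-f_t[0]$ with $M_t(r)\le B$. In the variables $u_s=\lambda^{t-1-s}r_s$, the constraint is $\sum_s|u_s|\le B$, and stability reads
\[
\|f_t[r]-f_t[r']\|\le S\sum_{s<t}e^{-\eps(t-1-s)}|u_s-u_s'| .
\]
In particular, $\mathcal F_B$ is bounded by $SB$.

Let $0<\delta\le1$ and $H=\lceil\eps^{-1}\log(2/\delta)\rceil$. Setting $u_s=0$ for $t-1-s\ge H$ changes the function by at most $\delta SB/2$. The remaining variables lie in a ball of radius $B$ in a normed space of dimension at most $kH$. This ball has a $\delta B/2$-net of size at most $(5/\delta)^{kH}$. Hence
\[
\log\mathcal N(\mathcal F_B,\delta SB)\le\log k+kH\log\frac5\delta\le\frac{Ck}\eps\log^2\frac5\delta .
\]
By \eqref{eq:dudley},
\[
\E\sup_{g\in\mathcal F_B}|\Delta g|\le CSB\sqrt{k/(\eps N)}=CSB\eps .
\]
By \eqref{eq:mcd}, the supremum exceeds its mean by $C'SB\eps$ with probability at most $\exp(-C'^2N^{1/3}/2)$.

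Take a union bound over $B=2^j/N$ for $0\le j\le\lceil\log_2(4N^2)\rceil$. For a large absolute $C'$, the total failure probability is at most $N^{-4}$. If $M_t(r)\le4N$, one of these values satisfies $M_t(r)\le B\le2M_t(r)+1/N$, which gives \eqref{eq:local}. If $M_t(r)>4N$, the left side of \eqref{eq:local} is at most $4\le\eps M_t(r)$.

\smallskip\noindent\textbf{The error recursion:}
Write $M_t=M_t(\hat r)$ and
\[
Z_t=\beta+|\Delta f_t[0]|+K_0/N .
\]
The function $f_t[0]$ does not depend on the sample, so $\E Z_t\le C\eta$. Since \eqref{eq:local} holds for all $r$, it applies to $\hat r$. Using $M_{t+1}=\lambda M_t+|\hat r_t|$, we obtain on $\Omega_t$
\begin{equation}\label{eq:rec}
\begin{aligned}
|\hat r_t|&\le Z_t+K_0\eps M_t,\\
M_{t+1}&\le(\lambda+K_0\eps)M_t+Z_t .
\end{aligned}
\end{equation}
For every sample we also have $|\hat r_t|\le2$.

\smallskip\noindent\textbf{Part (a):}
For large $K$, the hypothesis gives $\eps\le1/(2\tau)$ and $K_0\eps\le1/(8\tau)$. Then
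\[
\lambda\le1-\frac1{4\tau},\qquad\lambda+K_0\eps\le\mu:=1-\frac1{8\tau},
\]
and $M_s\le8\tau$ for every $s$ and every sample.

Let $H=\lceil8\tau\log N\rceil$, so that $\mu^H\le1/N$. If $\Omega_s$ holds for all $\max(0,t-H)\le s\le t$, then iterating \eqref{eq:rec} gives
\[
M_t\le\frac{8\tau}N+\sum_{s<t}\mu^{t-1-s}Z_s .
\]
The right side has expectation at most $C\tau\eta$. By \eqref{eq:rec} and a union bound,
\[
\E|\hat r_t|\le C\eta+2(H+1)N^{-4}.
\]
Since $\tau\le N$, the last term is $O(\eta)$.

\smallskip\noindent\textbf{Part (b):}
For any $\tau$ we have $\lambda+K_0\eps\le e^{(K_0+1)\eps}$. On $\bigcap_{s\le t}\Omega_s$, it follows from $M_0=0$ that
\[
M_t\le e^{(K_0+1)\eps t}\sum_{s<t}Z_s .
\]
Therefore
\[
\E|\hat r_t|\le C\eta\big(1+\eps t\,e^{(K_0+1)\eps t}\big)+2(t+1)N^{-4}.
\]
The bounds $\eps t\le e^{\eps t}$ and $t+1\le Ne^{\eps t}$ give the claim.

\smallskip\noindent\textbf{Part (c):}
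Let $\mathcal F$ consist of the coordinates of $f_t[r]$ with $|r_s|\le2$ for all $s$. This class does not depend on the sample, and $|\hat r_t|\le\beta+\sup_{g\in\mathcal F}|\Delta g|$.

To cover $\mathcal F$ at scale $\delta\le1$, set all errors except the last $\lceil\tau\log(8S\tau/\delta)\rceil$ to zero. Round the others to precision $\delta/(4S\tau)$. By stability, each operation changes the function by at most $\delta/2$. Combining this with the Lipschitz entropy bound gives
\[
\log\mathcal N(\mathcal F,\delta)\le C\min\big\{k\tau\log^2(2\tau/\delta),\ \delta^{-d}\big\}.
\]
Split the integral \eqref{eq:dudley} at $h=(k\tau)^{-1/d}$. The first bound shows that the part over $(0,h)$ is at most $Ch\sqrt{k\tau}\log(2k\tau)$. Since $d\ge3$, the second shows that the part over $(h,1)$ is at most $Ch^{1-d/2}$. Both are $O((k\tau)^{1/2-1/d}\log(2k\tau))$, which proves (c).
\end{proof}

\end{document}
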